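# Minimax Small-Signal Damping of Weak-Grid SSOs by Reactive Power Alone: Exporting IBRs on Passive Grids with a Load-Flow Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—How far can an add-on controller suppress weak-grid subsynchronous oscillations (SSOs) of grid-following converters (GFLCs) when the legacy controls are fixed and the grid is uncertain? We determine the optimal small-signal performance for balanced models with ideal current loops and without current limits or delays. Each converter exports at least $p>0$ per unit. The grid is a passive linear network with ideal sources, and the symmetric part of its power-angle Jacobian is at least $m>0$. Bounds are assumed on the legacy parameters and operating points, on the flows between converters, and on the variation of the susceptance near the fundamental frequency. We construct a fixed decentralized controller that modulates only reactive power. When installed in every converter, it makes the operating point locally exponentially stable on all such grids, for any number of converters. Its worst-case $\mathcal L_2$-gain from current disturbances to terminal voltages can be made arbitrarily close to $\max\{1/p,1/m\}$, at the price of high gain and slow voltage regulation. No reactive-power controller with finite effort gain does better, even if it is centralized, adaptive, or knows the grid. For one converter, and for lossless networks, stabilization is thus possible up to the static transfer limit. A low-gain design is also certified for a specific class of very weak grids.

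**Index Terms**—grid-following converter, subsynchronous oscillation, supplementary control, decentralized control, $\mathcal L_2$-gain

## I. Introduction

Inverter-based resources (IBRs) on weak grids can begin to oscillate while the load flow still has a solution [2]. Existing plants are hard to redesign, which makes a supplementary loop attractive. Ameli, Karunaratne, Chaudhuri and Lagoa [1] formulated the corresponding problem: keep the phase-locked loop (PLL) and the outer controls, tolerate an uncertain grid, and minimize the $\mathcal L_2$-gain from disturbances to voltage errors. They named decentralized control of several GFLCs as future work. This paper finds the optimal value of a closed-loop, multi-converter, small-signal version of that problem.

### A. Literature Review

*(i) Damping controllers.* The adaptive law of [1] feeds the voltage magnitude to the active power reference. Power-voltage decoupling was proposed earlier in [3]. Admittance shaping is studied in [4], and the double-PLL scheme of [5] brings one inverter close to its static limit. References [6], [7] use the reactive channel, with decentralized controllers synthesized from a model of the given system. Coupling phase to reactive power is also the principle of reactive power synchronization for grid-forming converters [8].

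*(ii) Decentralized certificates.* Local stability tests have been derived from multipliers and homotopy [9], [10], gain and phase [11], and loop shifting [12], [13]; see the survey [14]. The multiplier can be optimized numerically [15], and local tests can be used for synthesis [16], [17]. Proposition 2 below follows the multiplier and homotopy method of [9], [10], [15]. Using a quarter-turn multiplier at low frequency and the identity at high frequency is also known from that line of work.

*(iii) Performance limits.* Reference [18] derives lower bounds on closed-loop peaking from the nonminimum-phase zeros of multi-converter systems.

### B. Gaps in Literature

*1. Closing the loop.* The certificate of [1] treats the grid current as an external input. That current responds to the terminal voltage, so the certificate alone does not establish stability of the converter, PLL and network together.

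*2. Feasibility.* A local test is useful once a controller passing it has been found. We know of no result guaranteeing that such a controller exists for arbitrary legacy tuning, an arbitrarily small load-flow margin, and a single actuator per converter.

*3. Optimality.* To our knowledge, the best attenuation attainable by supplementary control has not been determined. It has therefore been unclear what adaptation, communication or active power modulation can add.

### C. Contributions of This Work

The following results hold for the converter and grid classes of Section III.

(a) An explicit reactive-power controller stabilizes the entire class, with a gain bound independent of the number of converters (Theorem 1). Network dynamics, losses and angle differences are retained, and grid strength has no upper bound.

(b) A matching lower bound holds for all controllers with finite effort gain (Theorem 2). The minimax gain is therefore $\max\{1/p,1/m\}$.

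(c) On a weak grid with a symmetric Jacobian, the design approaches the optimum for that individual grid. This remains true against competitors that also draw on an energy buffer (Corollary 1).

## II. Notations and Preambles

The symbols $\bar X$, $X^\top$ and $X^*$ denote conjugate, transpose and conjugate transpose, and $\operatorname{He}X=(X+X^*)/2$. Real and imaginary parts are taken entrywise. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\mathcal L_2[0,\infty)$ norm of a signal. The unit vectors of $\mathbb R^2$ are $e_1,e_2$, and $\omega_0$ is the fundamental frequency.

**Definition 1** ([19]). A map $d\mapsto w$ has *$\mathcal L_2$-gain at most $\gamma$* if $\|w\|\le\gamma\|d\|+\varphi$ for some constant $\varphi$ and all $d\in\mathcal L_2$.

**Definition 2.** A real-rational matrix $Y$ is *positive real* if it is analytic and $\operatorname{He}Y(s)\succeq0$ in $\operatorname{Re}s>0$.

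By the positive real lemma [20], a minimal realization of a proper positive real matrix has a quadratic storage function whose derivative is at most the supplied power.

For a complex angle $\phi=\alpha+j\beta$, let

$$R(\phi)=\begin{bmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix}.$$

Then $\|R\|=e^{|\beta|}$, and

$$|\cos\phi|^2+|\sin\phi|^2=\cosh2\beta,\qquad 2\,\overline{\cos\phi}\,\sin\phi=\sin2\alpha+j\sinh2\beta. \tag{1}$$

## III. Modeling of Grids with GFLCs

### A. GFLC and Its Controls

There are $N$ converters. Converter $k$ has base power $S_k$, and its powers are expressed on that base. The index $k$ is omitted when possible. Let $v$ be the voltage at the point of interconnection (POI) and $i$ the injected current, both in the synchronous frame.

As in the design model of [1], current tracking is ideal, the fast measurement lag is neglected, and limits are inactive:

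$$\begin{aligned}
&v_d+jv_q=ve^{-j\delta},\qquad \dot\delta=k_pv_q+\xi,\qquad \dot\xi=k_iv_q,\\
&\tau_f\dot v_f=|v|-v_f,\qquad \dot\zeta=k_{i,v}(V-v_f),\\
&q=k_{p,v}(V-v_f)+\zeta+\tilde q,\qquad i=S\,\frac{P+\tilde p-jq}{v_d}\,e^{j\delta}.
\end{aligned}\tag{2}$$

The gains and $\tau_f$ are positive. The references are $P$ and $V$, and the supplementary inputs are $\tilde p$ and $\tilde q$. Except in the lower bounds, $\tilde p=0$.

Fix an equilibrium with voltage $v_0$, $|v_0|=V$, and reactive output $Q$. Define real port variables $w=(\nu,\theta)$ and $u=(u_d,u_q)$ by

$$\nu+j\theta=\sqrt S\,\frac{\Delta v}{v_0},\qquad u_d+ju_q=\frac{\bar v_0\,\Delta i}{\sqrt S}+jQ(\nu+j\theta). \tag{3}$$

Thus $\nu$ and $\theta$ are the scaled deviations of voltage magnitude and phase. In linear equations, the supplementary inputs are also scaled by $\sqrt S$.

The linearized PLL has transfer function

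$$T(s)=\frac{V(k_ps+k_i)}{s^2+V(k_ps+k_i)}.$$

The last equation of (2) linearizes to $\bar v_0\Delta i/\sqrt S=(P-jQ)(-\nu+jT\theta)-j\sqrt S\,\Delta q$. Hence

$$u=-Y^0(s)w-g(s)e_2\tilde q,\qquad Y^0=E(s)-\frac hs\,e_2e_1^\top,\qquad g=\frac1{1+\tau s}, \tag{4}$$

with $\tau=0$, $h=Vk_{i,v}$, and

$$E=\begin{bmatrix}P&Q(1-T)\\[2pt] -2Q-V\dfrac{k_{p,v}-k_{i,v}\tau_f}{1+\tau_fs}&-PT\end{bmatrix}. \tag{5}$$

The design uses only the following properties of (4).

**Assumption 1.** There are constants $p,L>0$ such that every converter has a linearization (4), with all modes stable apart from the integrator $h/s$. For all real $\omega\ne0$:

1. $0<h\le L$, $\ 0\le\tau\le L$, $\ \|E(j\omega)\|\le L$, and $\|E(j\omega)-E(0)\|\le L|\omega|$;
2. $E_{12}(0)=0$ and $\operatorname{Re}E_{11}(j\omega)\ge p$;
3. if $\tau>0$, then $\operatorname{He}E(j\omega)\succeq(p-L/|\omega|)I$.

Model (2) satisfies Assumption 1 whenever $P\ge p$. One value of $L$ serves any compact set of tunings and operating points, and no bandwidth separation is required. Item 3 also admits more detailed models with a first-order actuator lag, provided they are resistive at high frequency.

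### B. Network, Loads and Sources

The balanced grid consists of linear passive elements and ideal sources of frequency $\omega_0$. With the sources set to zero, its stationary-frame admittance at the POIs is

$$Y_g(s)=sC_g+Y_n(s).$$

Here $C_g$ is positive and diagonal, and $Y_n$ is proper, positive real and minimally realized. The Thevenin model of [1] is the case $N=1$, $Y_n=1/(r_g+l_gs)$.

Let $D=\operatorname{diag}(v_{k0}/\sqrt{S_k})$. In the variables (3), the current entering the grid satisfies $u_d+ju_q=M(s)(\nu+j\theta)$, where

$$M(s)=D^*Y_g(s+j\omega_0)D+j\operatorname{diag}(Q_k).$$

Write $M(j\omega)=G(\omega)-jH(\omega)$ with $G$ and $H$ Hermitian. Passivity gives $G\succeq0$. The load-flow Jacobian of active power with respect to angle, scaled on both sides by $\operatorname{diag}(S_k^{-1/2})$, is

$$J=\operatorname{Re}H(0)-\operatorname{Im}G(0),\qquad \operatorname{He}J=\operatorname{Re}H(0). \tag{6}$$

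The converters regulate $P$ and $V$, so the static transfer limit is reached when $J$ becomes singular.

**Definition 3.** Let $m>0$, $f\ge0$ and $0<\Omega<\omega_0$. A grid with its operating point belongs to $\mathcal G(m,f,\Omega)$ if $Y_g$ has no pole in $j[\omega_0-\Omega,\omega_0+\Omega]$ and some real skew-symmetric $F$ with $\|F\|\le f$ satisfies

$$H(\omega)-jF\succeq m_\omega I,\qquad m_\omega:=m(1-|\omega|/\Omega),\qquad |\omega|\le\Omega. \tag{7}$$

Outside this band, only passivity is assumed. Condition (7) implies $\operatorname{He}J\succeq mI$. Two choices of $F$ are natural for a reciprocal network:

- With $F=\operatorname{Im}H(0)$, condition (7) at $\omega=0$ is exactly $\operatorname{He}J\succeq mI$. Up to sign and scaling, the entries of $F$ are the lossless parts of the power flows between POIs.
- With $F=0$, it reads $-\operatorname{Im}Y_g(j\omega_0)\succeq\operatorname{diag}\big(S_k(Q_k+m)/V_k^2\big)$, which involves no angles.

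**Proposition 1.**

(a) If $Y_g$ has no pole at $j\omega_0$ and $\operatorname{He}J\succeq mI$, the grid belongs to $\mathcal G(m,\|\operatorname{Im}H(0)\|,\Omega)$ for all small $\Omega$.

(b) Let $Y_n$ be a network of resistors, inductors and ideal transformers. Suppose that $H(0)-jF\succeq mI$ for a real skew-symmetric $F$ with $\|F\|\le f$, that $\omega_0D^*C_gD\preceq b_cI$, and that $Q_k\le Q_{\max}$ with $Q_{\max}\ge0$. Then the grid belongs to $\mathcal G(m,f,\Omega)$ whenever

$$\Omega\le\frac{m\,\omega_0}{m+\|F\|+2b_c+Q_{\max}}. \tag{8}$$

*Proof.* See the Appendix.

In case (b), membership follows from load-flow data alone, for any topology and any $R/X$ ratios.

## IV. Reactive-Power Supplementary SSO Damping Control

### A. Problem Formulation

An external current $i^{\rm ext}_k$ is injected at each POI. Let $d_k\in\mathbb R^2$ contain the real and imaginary parts of $\bar v_{k0}i_k^{\rm ext}/\sqrt{S_k}$. The current exchanged with the grid remains inside the feedback loop. We seek a controller with the following properties.

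1. It uses only local measurements and leaves the legacy controls unchanged.
2. It modulates only reactive power, and its output vanishes at the operating point.
3. It stabilizes every fleet satisfying Assumption 1 on every grid in $\mathcal G(m,f,\Omega)$.
4. It makes the worst-case gain of the linearized map $d\mapsto w$ as small as possible.

The last objective bounds the resonance peak at every frequency, including that of any SSO.

### B. Controller Design

Reference [1] sets $\tilde q=0$ because reactive current has no instantaneous effect on $|v|$ when the PLL is locked. It does act directly on the phase of $v$.

If reactive current holds the phases fixed, each exporting converter behaves as a positive conductance $P$, and the remaining circuit is passive. If it holds the magnitudes fixed, as it must in steady state, the remaining equations are governed by $J$. The controller passes gradually from the first constraint to the second as frequency decreases.

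Each converter forms its POI phase $\vartheta=\delta+\arctan(v_q/v_d)$ and runs $n$ first-order filters:

$$\begin{aligned}
\dot\psi_r&=\epsilon_r\Big(\vartheta+\frac{|v|-V}{V}-\psi_r\Big),\qquad \epsilon_r=10^{-r}\epsilon,\quad r=0,\dots,n-1,\\
\tilde q&=\kappa\Big(\vartheta-\frac1n\sum_r\psi_r\Big).
\end{aligned}\tag{9}$$

The parameters $n$ and $\epsilon$ are common to the fleet, while the gains $\kappa_k$ may differ. The filters absorb any constant offset in $\vartheta$, so no shared phase reference is needed. At the operating point, $\tilde q=0$. The linearization is

$$\tilde q=\kappa\,(a\theta-b\nu),\qquad b(s)=\frac1n\sum_r\frac{\epsilon_r}{s+\epsilon_r},\qquad a=1-b. \tag{10}$$

**Theorem 1.** Fix $p,L,m,f,\Omega$. Let $n\ge2$ be such that $t_n:=3/(2n)$ satisfies $ft_n<m$, and let

$$\gamma>\gamma_n:=\frac{\sqrt{1+t_n^2}}{\min\{p,\ m-ft_n\}}. \tag{11}$$

There are positive constants $\epsilon_0,K_1,K_2$, depending only on these data, with the following property. For $0<\epsilon\le\epsilon_0$, the interval $[K_1\epsilon^{-2},K_2\epsilon^{-4}]$ is nonempty. Let every converter use (9) with a gain in this interval. Then, for every $N$, every fleet satisfying Assumption 1, and every grid in $\mathcal G(m,f,\Omega)$:

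(a) the linearized closed loop is exponentially stable, so the equilibrium of the nonlinear closed loop with converters (2) is locally exponentially stable;

(b) the linearized map $d\mapsto w$ has $\mathcal L_2$-gain at most $\gamma$.

*Proof.* See the Appendix.

For the converse, consider the linearized plant with converters (2) and zero initial state. Call a control *admissible* if the maps from $d$ to $\tilde q$, to $\tilde p$, and to the exchanged energy $\int_0^t\tilde p$ have finite $\mathcal L_2$-gains, however large. An admissible control may be nonlinear, adaptive or centralized. It may also know the grid and the entire disturbance.

**Theorem 2.**

(a) On any grid in $\mathcal G(m,f,\Omega)$, every admissible control has gain at least $\|J^{-1}\|$ from $d$ to $w$.

(b) Take one converter (2) with $P=p$, $Q=0$, $V=S=1$ and any legacy tuning. Suppose that on each Thevenin grid in $\mathcal G(m,f,\Omega)$, some admissible control with $\tilde p=0$ achieves gain at most $\gamma$. Then

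$$\gamma\ge\gamma^\star:=\max\{1/p,\ 1/m\}.$$

*Proof.* See the Appendix.

**Corollary 1.** Consider converters (2) satisfying Assumption 1.

(i) Let $L$ be large enough to admit a converter as in Theorem 2(b). Then the infimal worst-case gain over $\mathcal G(m,f,\Omega)$, among admissible controls with $\tilde p=0$, is $\gamma^\star$. The controllers (9) approach this value.

(ii) If $Y_g$ has no pole at $j\omega_0$, every operating point with $J+J^\top\succ0$ is stabilized by some controller (9).

(iii) If in addition $J=J^\top$ and $\lambda_{\min}(J)\le p$, the controllers (9) approach the gain $\|J^{-1}\|$. This is the optimum on that grid among all admissible controls, including those that use $\tilde p$.

*Proof.* Since $\gamma_n\to\gamma^\star$, part (i) follows from Theorems 1 and 2(b). For (ii), apply Proposition 1(a) and Theorem 1 with $m=\lambda_{\min}(\operatorname{He}J)$. In (iii), this choice gives $\gamma^\star=1/m=\|J^{-1}\|$, and Theorem 2(a) applies. ∎

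**Remark 1.** For $f=0$, we have $\gamma_2=\tfrac54\gamma^\star$. Two filter states per converter then achieve any gain above $1.25$ times the optimum.

**Remark 2.** The matrix $J$ is symmetric for one converter with arbitrary losses, and for any lossless network. In these cases, Corollary 1(ii) covers any loading path that starts with $J\succ0$, all the way to the static limit. For a lossy multi-converter grid, the guarantee may end earlier. Where it ends, $\operatorname{He}J$ is singular, so the smallest singular value of $J$ is at most $\|\operatorname{Im}G(0)\|$. For a reciprocal network, the entries of that matrix are scaled products of transfer conductances and sines of angle differences.

Theorem 1 is proved through a local test that also applies to other controllers. Let $\tilde q_k=\mathcal K_k(s)w_k$ be stable and proper, and put $Y_k=Y_k^0+g_ke_2\mathcal K_k$.

For each $\omega>0$, choose $\eta>0$ and $\phi=\alpha+j\beta$, both common to all converters. Require $0\le\alpha\le\pi/2$, with $\alpha=0$ when $\omega>\Omega$. With $R=R(\phi)$ and $\lambda=\sqrt{\cosh2\beta}$, define

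$$\begin{aligned}
\Gamma&=\sin\alpha\cosh\beta\left[(m_\omega-f\tanh|\beta|)I-\operatorname{diag}\Big(\eta,\frac{(f+m\tanh|\beta|)^2}{\eta}\Big)\right],\\
W_k&=\operatorname{He}\big(Y_k(j\omega)R\big)+\Gamma,\qquad \Lambda=\frac{\lambda I+\lambda^{-1}R^*R}{2\gamma}.
\end{aligned}\tag{12}$$

**Proposition 2.** Let Assumption 1 hold. If $W_k\succ0$ for all $k$ and all $\omega>0$, the linearized closed loop is exponentially stable on every grid in $\mathcal G(m,f,\Omega)$. If moreover $W_k\succeq\Lambda$ for all $k$ and $\omega>0$, its gain is at most $\gamma$.

*Proof.* See the Appendix.

**Remark 3.** The constants in Theorem 1 are conservative. Its controllers have high gain and slow filters, so they slow down voltage regulation and would be sensitive to delays and to drift of the source frequency. For a fixed choice of $\phi$ and $\eta$, the $2\times2$ inequalities of Proposition 2 are affine in $\mathcal K_k$. Smaller gains can therefore be sought by convex optimization. Theorem 1 supplies a choice for which that problem is feasible.

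## V. Case Study and Results

We use Proposition 2 to certify a low-gain design analytically.

### A. Test Systems

Take any number of converters (2) with $P=V=1$ and $0\le Q\le0.6$. Use the PLL gains of [1], $k_p=101$ and $k_i=2562$. Allow any $k_{p,v}$ and $\tau_f$, and any $k_{i,v}\le60\ \mathrm{s}^{-1}$.

The grid is any 60-Hz network as in Proposition 1(b) with $H(0)\succeq0.4I$ and $b_c\le0.03$. By (8), it belongs to $\mathcal G(0.4,0,140)$.

This class includes the single-converter grid of [1] if the POI voltage is taken as 1 pu. That grid has $r_g=0.0140$, $l_g=0.1402$ and $c_g=0.0963$ pu, a 1 pu source, and a 7 pu export. On the 700-MW base, its load flow gives $J\approx0.468$, $Q\approx0.527$ and $b_c\approx0.014$.

### B. Design Parameters

Each converter uses

$$\tilde q=\frac{s}{s+1}(\vartheta+\delta)-\frac{11}{s+1}(|v|-1)-(k_{i,v}\tau_f-k_{p,v})(v_f-1). \tag{13}$$

By (4) and (5), its admittance becomes

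$$Y_k=\begin{bmatrix}1&Q(1-T)\\[2pt] -2Q-\dfrac{k_{i,v}}s-\dfrac{11}{s+1}&\ 1-\dfrac{1+T}{s+1}\end{bmatrix}.$$

### C. Stability Certificate

With $X=\omega^2/k_i$ and $c=k_p^2/k_i-2>1.98$,

$$\operatorname{Re}(1-T)=\frac{X^2-X}{1+cX+X^2}\ge-0.13,\qquad |T|^2=1+\frac{2X-X^2}{1+cX+X^2}\le1.34.$$

Both bounds reduce to quadratics in $X$ with negative discriminant.

For $\omega\le100$, choose $\phi=\pi/2$ and $\eta=0.004$. Then $W_{11}=m_\omega-\eta+Q\operatorname{Re}(1-T)$. This is at least $0.17$ for $\omega\le51$. It is at least $0.11$ for $51\le\omega\le100$, where $X>1$. Moreover,

$$W_{22}\ge\frac{11}{1+\omega^2},\qquad |W_{12}|^2=\frac{|1+T|^2}{4(1+\omega^2)}\le\frac{1.17}{1+\omega^2}.$$

Since $0.11\cdot11>1.17$, we have $W\succ0$.

For $\omega>100$, choose $\phi=0$. Here $|T|\le1$, so $W_{11}=1$, $W_{22}\ge0.98$ and $2|W_{12}|\le1.2+0.6+0.11$. Again $W\succ0$.

Thus (13) makes the operating point of every system in Section V-A locally exponentially stable.

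## VI. Conclusions and Future Work

For exporting GFLCs on the passive grids $\mathcal G(m,f,\Omega)$, the optimal worst-case small-signal gain under reactive-power supplementary control is $\max\{1/p,1/m\}$. This value does not depend on the legacy tuning, and a fixed decentralized controller approaches it. Adaptation, communication and knowledge of the grid cannot lower it.

The results do not cover current limits, delays, large disturbances, generator swing dynamics, or fleets in which only some converters are retrofitted. The exact stabilizable region of lossy multi-converter grids remains open, as does the least controller gain needed for a given attenuation.

## Appendix

### A. Proof of Proposition 1

(a) Take $F=\operatorname{Im}H(0)$. Near zero, $H$ is Lipschitz with some constant $\ell>0$. By (6), $H(\omega)-jF\succeq(m-\ell|\omega|)I$. Any sufficiently small $\Omega\le m/\ell$ works.

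(b) An RL admittance has the Foster form $Y_n=A_\infty+\sum_iA_i/(s+c_i)$, with $c_i\ge0$ and real symmetric positive semidefinite coefficients [21]. Its susceptance matrix is

$$B(\omega)=\sum_iA_i\frac{\omega}{\omega^2+c_i^2}.$$

Put $x=|\omega|/\omega_0<1$. Comparing term by term gives $B(\omega_0+\omega)\succeq(1-x)B(\omega_0)$. With $B_c=\omega_0D^*C_gD$,

$$\begin{aligned}
H(\omega)&=D^*B(\omega_0+\omega)D-(1+\omega/\omega_0)B_c-\operatorname{diag}(Q_k)\\
&\succeq(1-x)H(0)-x\big(2B_c+\operatorname{diag}(Q_k)\big).
\end{aligned}$$

Hence $H(\omega)-jF\succeq[m-x(m+\|F\|+2b_c+Q_{\max})]I$, and (8) implies (7). ∎

### B. Proof of Proposition 2

*Step 1: an inequality for the grid.* Consider a solution of the linearized grid in which all variables are proportional to $e^{j\omega t}$, $\omega>0$. Let $w$ and $u$ be its complex port amplitudes. Write $w_k=Rz_k$ and $z_k=(x_k,y_k)$. We claim that

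$$\operatorname{Re}z^*u\ \ge\ \sum_kz_k^*\Gamma z_k. \tag{14}$$

Introduce the components $w_\pm=\nu\pm j\theta$, $u_\pm=u_d\pm ju_q$ and $z_\pm=x\pm jy$ in $\mathbb C^N$. Then

$$w_\pm=e^{\pm j\phi}z_\pm,\qquad z^*u=\tfrac12\sum_\pm z_\pm^*u_\pm.$$

Each component corresponds to a solution of the stationary-frame network at frequency $\omega\pm\omega_0$. The Hermitian storage form is constant along that solution, and the term $jQ$ in (3) contributes no real power. Therefore $\operatorname{Re}w_\pm^*u_\pm\ge0$ for each sign separately, even at a pole of $Y_g$.

If $\alpha=0$, then $\Gamma=0$ and $z_\pm=e^{\pm\beta}w_\pm$, which proves (14).

If $\alpha>0$, then $\omega\le\Omega$, and

$$u_+=M(j\omega)w_+,\qquad u_-=\overline{M(-j\omega)}\,w_-.$$

These two matrices have the form $G_\pm\mp jH_\pm$. Passivity gives $G_\pm\succeq0$, and (7) and its conjugate give $H_\pm\succeq m_\omega I\pm jF$. Thus

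$$\begin{aligned}
\operatorname{Re}z^*u&=\tfrac12\sum_\pm e^{\mp\beta}z_\pm^*(\cos\alpha\,G_\pm+\sin\alpha\,H_\pm)z_\pm\\
&\ge\sin\alpha\,\big[x^*\Xi_1x+y^*\Xi_1y+2\operatorname{Re}(jx^*\Xi_2y)\big],
\end{aligned}$$

where

$$\Xi_1=m_\omega\cosh\beta\,I-jF\sinh\beta,\qquad \Xi_2=jF\cosh\beta-m_\omega\sinh\beta\,I.$$

The bracket is at least

$$\cosh\beta\,\big[(m_\omega-f\tanh|\beta|)|z|^2-2(f+m\tanh|\beta|)|x||y|\big].$$

The inequality $2c|x||y|\le\eta|x|^2+c^2|y|^2/\eta$ now gives (14).

At each POI, current balance reads $d_k=u_k+Y_kw_k$, where $u_k$ is the grid current. Every sinusoidal closed-loop solution therefore satisfies

$$\operatorname{Re}z^*d\ \ge\ \sum_kz_k^*W_kz_k. \tag{15}$$

*Step 2: a homotopy with no imaginary eigenvalues.* Replace $M$ by $M+\sigma(1-j)I$ with $\sigma\ge0$. This adds $\sigma I$ to $G_\pm$ and $H_\pm$, so (15) remains valid. Since $C_g\succ0$, the voltage $w$ is a state, and the closed-loop state matrix depends continuously on $\sigma$.

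Suppose that $j\omega$ with $\omega>0$ is an eigenvalue. Then (15) with $d=0$ gives $w=0$. The converters and controllers have no mode at $j\omega$, so their states and currents vanish. The grid then has zero voltage and current, and its state vanishes by observability. Thus the eigenvector is zero, a contradiction. Negative $\omega$ follows by conjugation.

Suppose that $0$ is an eigenvalue. The integrators force $\nu=0$. Since $E_{12}(0)=0$, the $d$-axis current balance becomes $(J+\sigma I)\theta=0$. As $\operatorname{He}J\succ0$, we get $\theta=0$. The grid has no mode at zero in the synchronous frame, so all states other than the integrators vanish. The $q$-axis balance then makes the integrator states vanish too, again a contradiction.

*Step 3: stability for large $\sigma$.* An eigenvector with eigenvalue $s$ in $\operatorname{Re}s>0$ must have $w\ne0$, since no subsystem has such a mode. Let $u$ be the current of the original grid. The current balance reads

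$$u+\sigma\begin{bmatrix}\nu+\theta\\ \theta-\nu\end{bmatrix}+\hat E(s)w-\frac1s\begin{bmatrix}0\\ \operatorname{diag}(h_k)\nu\end{bmatrix}=0,$$

where $\hat E$ is bounded in the right half-plane.

If $|s|\ge\Omega$, multiply by $w^*$ and take real parts. The grid term is nonnegative by positive realness, the second term is $\sigma|w|^2$, and $1/s$ is bounded.

If $|s|<\Omega$, multiply by $(\theta^*,-\nu^*)$ and take real parts. The second term is again $\sigma|w|^2$. The last term is $\operatorname{Re}(1/s)\sum_kh_k|\nu_k|^2\ge0$, and the grid admittance is bounded on this half-disc.

Both cases give $(\sigma-\sigma_0)|w|^2\le0$, with $\sigma_0$ independent of $s$ and $\sigma$. So there is no unstable eigenvalue for $\sigma>\sigma_0$. By Step 2 and continuity of eigenvalues, the state matrix is Hurwitz at $\sigma=0$.

*Step 4: the gain.* If $W_k\succeq\Lambda$, then (15) gives

$$|z||d|\ge\frac{\lambda|z|^2+\lambda^{-1}|w|^2}{2\gamma}\ge\frac{|z||w|}{\gamma}.$$

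The closed-loop frequency response thus has norm at most $\gamma$ for all $\omega>0$. Conjugate symmetry and Parseval's identity complete the proof. ∎

### C. Proof of Theorem 1

*Step 1: the filter defines a complex angle.* Evaluate $a$ and $b$ at $j\omega$, $\omega>0$, and put $\chi=2b-1$. It is an average of the unimodular numbers $(\epsilon_r-j\omega)/(\epsilon_r+j\omega)$. Hence $|\chi|\le1$ and

$$|\operatorname{Im}\chi|=\frac1n\sum_r\frac{2x_r}{1+x_r^2},\qquad x_r=10^r\omega/\epsilon.$$

Extend the sum over all integers $r$. One $x_r$, say $x$, lies in $[10^{-1/2},10^{1/2}]$. The smaller ones contribute at most $2x/9$, and the larger ones at most $2/(9x)$. With $X=x+1/x\in[2,3.5]$, the sum is at most $2/X+2X/9$. By convexity, this is at most $13/9$. Therefore

$$|\operatorname{Im}\chi|\le\min\{t_n,\ 2\epsilon/\omega\},\qquad t_n\le\tfrac34.$$

Using principal branches, define

$$\rho=\sqrt{(1+\chi^2)/2},\qquad \phi_0=\alpha_0+j\beta=\frac\pi4+\arctan\chi.$$

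Since $|\chi|\le1$ and $\chi\ne\pm j$, we have $0\le\alpha_0\le\pi/2$. The addition formulas give

$$a=\rho\cos\phi_0,\qquad b=\rho\sin\phi_0. \tag{16}$$

Also $|\rho|\le1$ and $\operatorname{Re}(\rho^2)\ge7/32$. Hence $\operatorname{Re}\rho\ge2/5$ and $|\rho|^{-2}\le5$.

We need four estimates. First, (1) and (16) give $\tanh2\beta=2\operatorname{Im}\chi/(1+|\chi|^2)$. Comparison with the double-angle formula for $\tanh$ gives $\tanh|\beta|\le|\operatorname{Im}\chi|$. Thus

$$\tanh|\beta|\le t_n,\qquad e^{|\beta|}\le3,\qquad e^{|\beta|}-1\le8\epsilon/\omega. \tag{17}$$

Second, $|a|\le10^{n-1}\omega/\epsilon$, so

$$|\operatorname{Im}\sin\phi_0|=\cos\alpha_0\sinh|\beta|\le|\cos\phi_0|\le10^n\omega/\epsilon. \tag{18}$$

Third, let $\omega\ge5\epsilon$. Then $\sin\alpha_0\le|b|/|\rho|\le1/2$. By (1),

$$\sin\alpha_0\cos\alpha_0=\frac{\operatorname{Re}b-|b|^2}{|\rho|^2}\le\frac{5\epsilon^2}{\omega^2}.$$

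Hence

$$\cos\alpha_0\ge\sqrt3/2,\qquad \sin\alpha_0\le6\epsilon^2/\omega^2\qquad(\omega\ge5\epsilon). \tag{19}$$

Fourth, $|\operatorname{Im}\rho|=|\operatorname{Re}\chi\operatorname{Im}\chi|/(2\operatorname{Re}\rho)\le3\epsilon/\omega$. For $\epsilon\le1/(45L)$, this gives

$$\operatorname{Re}(g\rho)=|g|^2(\operatorname{Re}\rho+\tau\omega\operatorname{Im}\rho)\ge|g|^2/3. \tag{20}$$

Finally, (10) and (16) give, for any complex $\phi$,

$$Y_kR(\phi)=Y^0R(\phi)+\kappa g\rho\begin{bmatrix}0&0\\ \sin(\phi-\phi_0)&\cos(\phi-\phi_0)\end{bmatrix}. \tag{21}$$

*Step 2: constants.* Put

$$\mu=\min\{p,m-ft_n\},\qquad \eta=\frac13\Big(\mu-\frac{\sqrt{1+t_n^2}}\gamma\Big)>0,\qquad \omega_1=\min\Big\{\Omega,\frac1L,\frac{\eta}{3L+m/\Omega}\Big\}.$$

Require $\epsilon_0\le\min\{1,\ \omega_1/5,\ 1/(45L)\}$. All constants below depend only on the data of the theorem. By Proposition 2, it suffices to show $W_k\succeq\Lambda$ for each converter and each $\omega>0$.

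*Step 3: frequencies $\omega\le\omega_1$.* Choose $\phi=\phi_0$. By (21),

$$W_k-\Lambda=Z+\kappa\operatorname{Re}(g\rho)\,e_2e_2^\top,\qquad Z=\operatorname{He}(Y^0R)+\Gamma-\Lambda.$$

The integrator does not enter $Z_{11}$. The first row of $E(0)$ is $(E_{11}(0),0)$, with $E_{11}(0)$ real and at least $p$. Assumption 1 and (17) therefore give

$$\begin{aligned}
\operatorname{Re}(ER)_{11}&\ge p\cos\alpha_0\cosh\beta-3L\omega_1,\\
\Gamma_{11}&\ge\sin\alpha_0\cosh\beta\,(m-ft_n-m\omega_1/\Omega-\eta),\\
\Lambda_{11}&=\sqrt{\cosh2\beta}\,/\gamma\le\cosh\beta\,\sqrt{1+t_n^2}\,/\gamma.
\end{aligned}$$

Since $\cos\alpha_0+\sin\alpha_0\ge1$ and $\cosh\beta\ge1$,

$$Z_{11}\ge\cosh\beta\,\big[3\eta-\eta-(3L+m/\Omega)\omega_1\big]\ge\eta.$$

The matrices $ER$, $\Gamma$ and $\Lambda$ are uniformly bounded. The integrator contributes entries of modulus $h|\cos\phi_0|/(2\omega)$ and $h|\operatorname{Im}\sin\phi_0|/\omega$ to $Z$. By (18), both are at most $10^nL/\epsilon$. Thus $|Z_{12}|,|Z_{22}|\le K/\epsilon$ for a constant $K$.

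In this range $|g|^2\ge1/2$, so $\operatorname{Re}(g\rho)\ge1/6$ by (20). The Schur complement shows that $W_k\succeq\Lambda$ whenever

$$\kappa\ge6(K+K^2/\eta)\,\epsilon^{-2}. \tag{22}$$

*Step 4: frequencies $\omega>\omega_1$.* Choose $\phi=j\beta$, so that $\Gamma=0$. Here $\|Y^0\|\le L_1:=L+L/\omega_1$. We first show that for all $z=(x,y)\in\mathbb C^2$,

$$\operatorname{Re}z^*Y^0z\ge(p-\eta)|z|^2-\kappa_0|gy|^2,\qquad \kappa_0=\Big(\frac{L_1^2}\eta+L_1+p\Big)\Big(1+\frac{4L^4}{\eta^2}\Big). \tag{23}$$

If $\tau>0$ and $\omega\ge2L/\eta$, item 3 of Assumption 1 gives $\operatorname{He}Y^0\succeq(p-2L/\omega)I$, which suffices. Otherwise $|g|^{-2}\le1+4L^4/\eta^2$, and

$$\operatorname{Re}z^*Y^0z\ge p|x|^2-2L_1|x||y|-L_1|y|^2\ge(p-\eta)|x|^2-(L_1^2/\eta+L_1)|y|^2,$$

which also implies (23).

Next, $\|R-I\|=e^{|\beta|}-1\le8\epsilon/\omega_1$ by (17), and $\Lambda\preceq\gamma^{-1}e^{2|\beta|}I$. Reduce $\epsilon_0$ so that

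$$L_1\|R-I\|+\gamma^{-1}(e^{2|\beta|}-1)\le\eta.$$

Since $p\ge1/\gamma+3\eta$, inequality (23) yields

$$z^*\big[\operatorname{He}(Y^0R)-\Lambda\big]z\ge\eta|z|^2-\kappa_0|gy|^2. \tag{24}$$

In (21) we now have $\phi-\phi_0=-\alpha_0$. By (19) and (20), the controller adds

$$\begin{aligned}
\kappa\operatorname{Re}\big[g\rho\,\bar y\,(y\cos\alpha_0-x\sin\alpha_0)\big]
&\ge\kappa\big[\tfrac14|gy|^2-\sin\alpha_0\,|x||gy|\big]\\
&\ge\frac\kappa8|gy|^2-72\kappa\frac{\epsilon^4}{\omega_1^4}|x|^2.
\end{aligned}\tag{25}$$

Adding (24) and (25) proves $W_k\succeq\Lambda$ whenever $8\kappa_0\le\kappa\le\eta\omega_1^4/(72\epsilon^4)$.

*Step 5: conclusion.* Take

$$K_1=\max\{6(K+K^2/\eta),\ 8\kappa_0\},\qquad K_2=\eta\omega_1^4/72,$$

and reduce $\epsilon_0$ so that $K_1\epsilon_0^2\le K_2$. The gain interval is then nonempty, and Steps 3 and 4 apply to every gain in it. Since $\Lambda\succ0$, Proposition 2 gives exponential stability of the linearization and the gain bound. Lyapunov's indirect method [19] gives the nonlinear statement. ∎

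### D. Proof of Theorem 2

We may assume that the control achieves a finite gain $\gamma$. Then $w$, $\tilde q$, $\tilde p$ and $\int\tilde p$ lie in $\mathcal L_2$. Since the initial state is zero, their Fourier transforms satisfy the plant equations almost everywhere.

For a symmetric open set $\mathcal I$ of frequencies, let $\|\cdot\|_{\mathcal I}$ be the $\mathcal L_2$ norm restricted to $\mathcal I$. We take $d_q=0$ and let $d_d$ be a fixed vector times a sinusoidal burst with frequency in $\mathcal I$. Lengthening the burst makes $\|d\|_{\mathcal I}/\|d\|\to1$ and $\|d\|\to\infty$. The additive constants of Definition 1 disappear in this limit.

(a) Let $\mathcal I=(-\omega_2,\omega_2)$ with $\omega_2$ small. Below, $K$ denotes constants independent of $\omega_2$ and $d$. The $q$-axis balance equates $h_k\nu_k/(j\omega)$ to bounded multiples of $w$ and $\tilde q$. Hence

$$\|\nu\|_{\mathcal I}\le K\omega_2(\|w\|+\|\tilde q\|).$$

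On $\mathcal I$, the $d$-axis balance gives

$$|J\theta-d_d-\tilde p|\le K(|\nu|+\omega_2|\theta|).$$

Also $\|\tilde p\|_{\mathcal I}\le\omega_2\|\int\tilde p\|$. Consequently,

$$\|w\|\ge\|J^{-1}d_d\|_{\mathcal I}-K\omega_2\Big(\|w\|+\|\tilde q\|+\Big\|\int\tilde p\Big\|\Big).$$

Point $d_d$ along a vector on which $J^{-1}$ attains its norm, divide by $\|d\|$, and lengthen the burst. Admissibility gives $\gamma\ge\|J^{-1}\|-K\omega_2$. Now let $\omega_2\to0$.

(b) For given $r_g,l_g,c_g>0$, choose the Thevenin source so that $v_0=1$, $P=p$, $Q=0$ is an equilibrium. Then

$$J=H(0)=\frac{\omega_0l_g}{r_g^2+\omega_0^2l_g^2}-\omega_0c_g.$$

Apply Proposition 1(b) with $F=0$ and $Q_{\max}=0$. Since $\Omega<\omega_0$, the grid lies in $\mathcal G(m,f,\Omega)$ whenever $J\ge m$ and $c_g$ is small enough. Choosing such a grid with $J=m$ gives $\gamma\ge1/m$ by part (a).

For the other bound, fix $r_g$ and $l_g$ with $\omega_0l_g/(r_g^2+\omega_0^2l_g^2)=2m$. Let $c_g=\omega_3^{-2}$ with $\omega_3$ large. This grid also lies in the class. Write $M=M_R+jM_I$ with $M_R$ and $M_I$ real-rational. With $\tilde p=0$, the $d$-axis balance is

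$$(p+M_R)\nu-M_I\theta=d_d,$$

and it does not contain the control.

As $\omega_3\to\infty$, both $Y_g(j(\omega_3\pm\omega_0))$ tend to zero. So do $M_R(j\omega_3)$ and $M_I(j\omega_3)$. Given $\eta>0$, we can therefore choose $\omega_3$ and a neighborhood $\mathcal I$ of $\pm\omega_3$ such that

$$\|d\|_{\mathcal I}\le(p+\eta)\|w\|.$$

Bursts at frequency $\omega_3$ give $\gamma\ge1/(p+\eta)$. Since $\eta$ is arbitrary, $\gamma\ge1/p$. ∎
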